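\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textbf{(\alph*)},leftmargin=0.9cm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ox}{\overline{x}}
\newcommand{\fv}{\widehat{\varphi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

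\title{High-order forward-backward methods beyond quadratic regularization:\\ Sharp thresholds for global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-order inexact forward-backward algorithm (HiFBA) of Kabgani and Ahookhosh and its boosted variant minimize $f+g$ through a linear model of $f$ regularized by the $p$th power of the distance. The existing global convergence theorem requires $p\le2$ and a twice continuously differentiable $f$. We treat every $p>1$. Let the step-sizes be $\gamma k^{-b}$, put $q=p-b$, let $\nabla f$ be locally Lipschitz, and let $\theta\in[1/2,1)$ be a Kurdyka--\L{}ojasiewicz exponent of the objective. Bounded runs of HiFBA converge if $\theta<q/(2q-2)$, and those of Boosted HiFBA converge if $\theta<1/(q-1)$. Both conditions are exact, endpoints included. In particular, for every $p>2$, exact HiFBA with a constant step-size can fail to converge on a semialgebraic difference-of-convex program in $\R^4$, from an open set of starting points. Step-sizes of order $k^{2-p}$ restore convergence for all semialgebraic problems in which $g$ is continuous on its domain, even if $f$ is only $\mathcal C^1$, and no slower power does. We also give a line search that attains the larger threshold, and linear and sublinear rates for all orders.

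\medskip\noindent
\textbf{Keywords} Nonconvex optimization $\cdot$ High-order forward-backward envelope $\cdot$ Kurdyka--\L{}ojasiewicz property $\cdot$ Global convergence $\cdot$ Counterexample
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \varphi(x):=f(x)+g(x),
\end{equation}
in which $g:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc), and $f\in\mathcal C^1(\R^n)$ obeys the \emph{high-order descent lemma}
\begin{equation}\label{eq:desc}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_p}{p}\|y-x\|^p,\qquad\forall x,y\in\R^n,
\end{equation}
for some $p>1$ and $L_p>0$. For $p\le2$, this class contains the functions with a $(p-1)$-H\"older continuous gradient. For $p>2$, it consists of the smooth concave functions \cite[Theorem~12]{KA}, so \eqref{eq:P} covers difference-of-convex (DC) programs with a smooth concave part. Minimizing the majorant in \eqref{eq:desc} leads to the iteration
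\begin{equation}\label{eq:exact}
x^{k+1}\in\argmin_{y\in\R^n}\Big\{f(x^k)+\langle\nabla f(x^k),y-x^k\rangle+g(y)+\frac1{p\gamma_k}\|y-x^k\|^p\Big\}.
\end{equation}

Kabgani and Ahookhosh \cite{KA} introduced an inexact version of \eqref{eq:exact} with a constant step-size, called HiFBA. They also introduced Boosted HiFBA, which adds a line search on the optimal value of the subproblem, in the spirit of \cite{ATP,TSP}. Their methods are defined for all $p>1$, and so is their subsequential analysis. Their global and linear convergence theorems \cite[Subsection~5.3]{KA}, which rest on the Kurdyka--\L{}ojasiewicz (KL) property, assume that $p\le2$ and that $f$ is $\mathcal C^2$ near the cluster points. The proximal-point case $f=0$ is analyzed for general $p$ in \cite{ItsOPT}. Later work on high-order envelopes concerns their regularity, cluster points, and iteration complexity \cite{KAprop,KAtensor,KZA}. We are not aware of a result that decides whether the iterates converge for $p>2$ and a general concave $f$.

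The restriction $p\le2$ reflects a mismatch of orders. A step of length $r_k$ lowers the objective by a multiple of $r_k^p$. For $p>2$, the subgradient at the new point is only known to be $O(r_k)$, since it contains the change of $\nabla f$. The classical KL argument \cite{AMA,AB,ABS,BST} then gives $\sum_kr_k^{p-1}<\infty$, which does not imply convergence. The extensions of this argument to errors and variable step-sizes in \cite{FGP,QMLM,XLP} are built on a quadratic decrease and do not address the mismatch. We show that the obstruction is real, locate it exactly, and remove it by a step-size rule.

\subsection{Contribution}

Let $\gamma_k=\gamma k^{-b}$ with $0\le b<p-1$, and call $q:=p-b$ the \emph{effective order}. The algorithms of \cite{KA} correspond to $b=0$ and $q=p$. When $b>0$, we assume that $g$ is continuous on its domain.

\begin{description}[leftmargin=0pt]
\item[(i) Global convergence for every order.]
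Let $\nabla f$ be locally Lipschitz and let $\varphi$ have KL exponent $\theta\in[1/2,1)$. Theorem~\ref{th:global} shows that bounded runs have finite length if
\begin{equation}\label{eq:thresholds}
\theta<\frac{q}{2(q-1)}\quad\text{for HiFBA},\qquad\qquad
\theta<\frac1{q-1}\quad\text{for Boosted HiFBA}.
\end{equation}
A modified acceptance test gives the boosted method the first, larger, threshold. If $p\le2$ or $q<2$, any desingularizing function will do. Theorem~\ref{th:rates} extends linear convergence to $p>2$ and adds sublinear rates.

\item[(ii) Sharpness.]
Convergence can fail whenever the relevant inequality in \eqref{eq:thresholds} fails (Theorems~\ref{th:spiral} and~\ref{th:boost}). For HiFBA, the example has a concave $f\in\mathcal C^2(\R^4)$, a convex $g$, exact and uniquely solvable subproblems, and an open set of bad starting points. Hence the hypothesis $p\le2$ cannot simply be deleted from the theorem of \cite{KA}.

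\item[(iii) The exact step-size rule.]
All bounded runs on all semialgebraic problems converge if and only if $b\ge p-2$ (Corollary~\ref{cor:tame}). This requires no H\"older or Lipschitz continuity of $\nabla f$.
\end{description}

Several of our tools are borrowed. The tail of the errors is added to the Lyapunov function as in \cite{KA,QMLM}. Passing from an approximate minimizer to a nearby point with a small subgradient is Ekeland's idea \cite{Ek}; see \cite{DIL,XLP} for related uses. Potentials with an extra dual variable appear in \cite{BB,LPT}. As for counterexamples, spiraling gradient trajectories of singular metrics were found in \cite{Gr}, and nonconvergent descent dynamics for smooth, not semialgebraic, data appear in \cite{AMA,BP}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls the KL property. Section~\ref{sec:method} states the algorithm and proves the convergence theorems. Section~\ref{sec:sharp} constructs the counterexamples, and Section~\ref{sec:concl} lists what remains open. Two technical arguments are placed in the appendices.

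\section{Preliminaries and notation}\label{sec:prelim}

Norms are Euclidean, $\iota_C$ is the indicator function of a set $C$, and $\partial$ is the limiting subdifferential \cite{RW}. A point $z$ is \emph{critical} for $\Psi$ if $0\in\partial\Psi(z)$. Iterations are indexed by $k\ge1$. We write $A_k\lesssim B_k$ if $A_k\le CB_k$ for all large $k$ under consideration, with $C$ independent of $k$.

\begin{fact}[H\"olderian descent lemma {\cite[Lemma~1]{Ya}}]\label{f:holder}
If $\nabla f$ is $\nu$-H\"older continuous with constant $L$ on the segment $[x,y]$, then $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac{L}{1+\nu}\|y-x\|^{1+\nu}$.
\end{fact}

\begin{fact}[Perturbed minimizers {\cite[Theorem~10.1, Exercise~10.10]{RW}}]\label{f:fermat}
Let $\Psi$ be proper and lsc, and let $c\ge0$. If $\widetilde z\in\dom\Psi$ is a local minimizer of $\Psi+c\|\cdot-z\|$, then $\dist(0,\partial\Psi(\widetilde z))\le c$.
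\end{fact}

\begin{definition}[KL property]
A \emph{desingularizing function} is a continuous concave $\phi:[0,\eta)\to[0,\infty)$ with $\phi(0)=0$ that is $\mathcal C^1$ with $\phi'>0$ on $(0,\eta)$. A proper lsc function $\Psi$ has the \emph{KL property} at $\overline z\in\dom\Psi$ if there are $\eta>0$ and such a $\phi$ with
\begin{equation}\label{eq:KL}
\phi'\big(\Psi(z)-\Psi(\overline z)\big)\,\dist(0,\partial\Psi(z))\ge1
\end{equation}
whenever $\|z-\overline z\|<\eta$ and $0<\Psi(z)-\Psi(\overline z)<\eta$. It has \emph{KL exponent} $\theta\in[0,1)$ at $\overline z$ if one can take $\phi(t)=ct^{1-\theta}$.
\end{definition}

A KL exponent can always be increased within $[0,1)$. At a noncritical point, every exponent is valid by the closedness of $\partial\Psi$.

\begin{fact}[Tame functions and uniformization]\label{f:KL}
Let $\Psi$ be proper and lsc.
\begin{enumerate}
\item If $\Psi$ is definable in an o-minimal structure, it has the KL property at each point of its domain. If it is semialgebraic, it has a KL exponent at each such point \cite{ABRS,BDLS}.
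\item Let $\Psi$ be constant on a compact set $Z$ and have the KL property at each point of $Z$. Then one pair $(\eta,\phi)$ gives \eqref{eq:KL} for all $\overline z\in Z$ and all $z$ with $\dist(z,Z)<\eta$ and $0<\Psi(z)-\Psi(\overline z)<\eta$. If $\theta$ is a KL exponent at each point of $Z$, one can take $\phi(t)=ct^{1-\theta}$; see \cite[Lemma~6]{BST} and its proof.
\end{enumerate}
\end{fact}

\section{Boosted high-order forward-backward methods of arbitrary order}\label{sec:method}

\subsection{Inexact oracle and majorization gap}

The following conditions are in force throughout this section.

\begin{assumption}[Main assumptions]\label{as:main}\leavevmode
\begin{enumerate}
\item $f\in\mathcal C^1(\R^n)$ satisfies \eqref{eq:desc} with $p>1$, $g$ is proper and lsc, and $\inf\varphi>-\infty$.
\item $\gamma_k=\gamma k^{-b}$ with $\gamma\in(0,L_p^{-1})$ and $b\in[0,p-1)$. If $b>0$, the restriction of $g$ to $\dom g$ is continuous.
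\item The tolerances $\eps_k>0$ are non-increasing and $\sum_k(\gamma_k\eps_k)^{1/p}<\infty$.
\end{enumerate}
\end{assumption}

We set
\[
q:=p-b>1,\qquad a:=\min\{p,2\},\qquad\overline\sigma:=\frac{1-\gamma L_p}{p\gamma},\qquad e_k:=\sum_{j\ge k}\eps_j .
\]
The tails $e_k$ are finite by Lemma~\ref{lem:tail}. With $\ell(x,y):=f(x)+\langle\nabla f(x),y-x\rangle+g(y)$, the model and the \emph{high-order forward-backward envelope} of \cite{KA} are
\[
\M_k(x,y):=\ell(x,y)+\frac1{p\gamma_k}\|y-x\|^p,\qquad\varphi^p_{\gamma_k}(x):=\inf_y\M_k(x,y).
\]
We have $\M_k(x,y)=\varphi(y)+\G_k(x,y)$, where, by \eqref{eq:desc}, the \emph{majorization gap} satisfies
\begin{equation}\label{eq:gap}
\G_k(x,y):=f(x)+\langle\nabla f(x),y-x\rangle-f(y)+\frac{1}{p\gamma_k}\|y-x\|^p\ \ge\ \overline\sigma k^b\|y-x\|^p .
\end{equation}
Thus the envelope is finite and $\inf\varphi\le\varphi^p_{\gamma_k}\le\varphi$. For $b=0$, a point $x$ is a \emph{proximal fixed point} if it minimizes $\M_1(x,\cdot)$. At $x^k$, the oracle returns any point $\ox^k$ with
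\begin{equation}\label{eq:oracle}
\mu_k:=\M_k(x^k,\ox^k)\le\varphi^p_{\gamma_k}(x^k)+\eps_k,
\end{equation}
and we write $r_k:=\|x^k-\ox^k\|$.

\subsection{Boosted HiFBA}

As in \cite{KA}, a \emph{structural iteration} is a map $\mathcal S_k$ such that $\mathcal S_k(\alpha,d)\to\ox^k$ as $\alpha\downarrow0$ and $\|\mathcal S_k(\alpha,d)-x^k\|\le r_k+\|d\|$ for $\alpha\in(0,1]$. The choice $\mathcal S_k\equiv\ox^k$ is HiFBA. The experiments of \cite{KA} use
\begin{equation}\label{eq:S}
\mathcal S_k(\alpha,d)=(1-\alpha)\ox^k+\alpha(x^k+d).
\end{equation}

\begin{algo}[Boosted HiFBA]\label{alg}
Choose $x^1\in\R^n$, $\sigma\in(0,\overline\sigma)$, $\vartheta\in(0,1)$, and $D\ge0$, and compute $\ox^1$. Fix one of the rules
\[
\sigma_k:=\sigma k^br_k^p\quad\text{(\emph{residual test})},\qquad
\sigma_k:=(\sigma/\overline\sigma)\,\G_k(x^k,\ox^k)\quad\text{(\emph{gap test})}.
\]
For $k=1,2,\dots$, perform the following steps.
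\begin{enumerate}[label=\arabic*.]
\item Choose a direction $d^k$ with $\|d^k\|\le Dr_k$.
\item For $\alpha=1,\vartheta,\vartheta^2,\dots$, set $x^{k+1}=\mathcal S_k(\alpha,d^k)$ and compute $\ox^{k+1}$, until
\begin{equation}\label{eq:test}
\mu_{k+1}\le\mu_k-\sigma_k+\eps_k+\eps_{k+1}.
\end{equation}
\end{enumerate}
\end{algo}

With $b=0$ and the residual test, this is \cite[Algorithm~1]{KA}, with the bound on $d^k$ assumed in its global convergence theorem. The gap test needs one more value of $f$ per iteration. It resembles the line search of \cite{ATP}, where the decrease is measured by a Bregman distance. By \eqref{eq:gap}, both tests satisfy
\begin{equation}\label{eq:sandwich}
\sigma k^br_k^p\le\sigma_k\le\G_k(x^k,\ox^k).
\end{equation}

\begin{proposition}[Well-definedness]\label{pr:well}
With either test, Step~2 ends after finitely many trials. HiFBA passes both tests at the first trial.
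\end{proposition}
\begin{proof}
By \eqref{eq:sandwich}, $\varphi^p_{\gamma_{k+1}}(\ox^k)\le\varphi(\ox^k)\le\mu_k-\sigma_k$. The envelope is an infimum of continuous functions, so it is upper semicontinuous. Hence $\varphi^p_{\gamma_{k+1}}(x^{k+1})\le\mu_k-\sigma_k+\eps_k$ whenever $x^{k+1}$ equals $\ox^k$ or is close enough to it. Then \eqref{eq:oracle} gives \eqref{eq:test}.
\end{proof}

By \eqref{eq:test} and $\eps_{k+1}\le\eps_k$, the sequence $\mu_k+3e_k$ drops by at least $\sigma_k+\eps_k$ at step $k$. It is bounded below by $\inf\varphi$, so it has a finite limit $\fv$. Our analysis is written in terms of
\[
U_k:=\mu_k+3e_k-\fv,\qquad\Delta_k:=U_k-U_{k+1},\qquad s_k:=(k^{-b}\Delta_k)^{1/p}.
\]
These quantities are positive and tend to zero, and
\begin{equation}\label{eq:basic}
\sigma_k+\eps_k\le\Delta_k=k^bs_k^p,\qquad\|x^{k+1}-x^k\|\le(1+D)r_k\le(1+D)\sigma^{-1/p}s_k .
\end{equation}
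In particular, $\{x^k\}$ and $\{\ox^k\}$ have the same set $\Omega$ of cluster points. Both sequences are bounded if $\varphi$ is coercive, because $\varphi(\ox^k)\le\mu_k$.

\begin{proposition}[Subsequential convergence]\label{pr:sub}
Let $\{x^k\}$ be bounded. Then $\varphi=\fv$ on $\Omega$, and $\Omega$ contains a critical point of $\varphi$. If $b=0$, every point of $\Omega$ is a proximal fixed point.
\end{proposition}
\begin{proof}
For $b=0$ this is essentially contained in \cite[Subsection~5.2]{KA}. Appendix~\ref{app:proofs} gives a full proof.
\end{proof}

\subsection{Global and linear convergence}

We impose the KL property either on $\varphi$ or on the proper lsc function
\[
\Phi(y,x,v):=\ell(x,y)+\iota_{\operatorname{gph}\nabla f}(x,v).
\]
The second option requires no further regularity of $\nabla f$.

\begin{assumption}[Assumptions for global convergence]\label{as:glob}
The sequence $\{x^k\}$ is bounded, and one of the following settings is adopted:
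\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=1.3cm]
\item $\nabla f$ is $(a-1)$-H\"older continuous on a neighborhood of $\Omega$, $\Psi:=\varphi$, and $z^k:=\ox^k$;
\item $\Psi:=\Phi$ and $z^k:=(\ox^k,x^k,\nabla f(x^k))$.
\end{enumerate}
Moreover, $\Psi$ has the KL property at each point of the set $Z$ of cluster points of $\{z^k\}$.
\end{assumption}

In both settings $Z$ is compact, $\dist(z^k,Z)\to0$, and $\Psi=\fv$ on $Z$ by Proposition~\ref{pr:sub}.

We shall see that $z^k$ nearly minimizes $\Psi$ on a ball of radius $\rho_k$. The two thresholds in \eqref{eq:thresholds} come from two choices of this radius. We call the radii $\rho_k:=s_k$ \emph{admissible}. If (H1) holds and the gap test is used, we also call $\rho_k:=\min\{s_k,\Delta_k^{1/2}\}$ admissible. Since $\rho_k^p\le\Delta_k$ and $a\in\{p,2\}$, admissible radii satisfy
\begin{equation}\label{eq:rhoa}
\rho_k^a\le\Delta_k+\rho_k^2 .
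\end{equation}

\begin{lemma}[Approximate minimality]\label{lem:min}
Let Assumption~\ref{as:glob} hold and let the radii $\rho_k$ be admissible. There is $C\ge1$ such that, for all large $k$,
\[
\Psi(z^k)\le\mu_k\qquad\text{and}\qquad\Psi(z)\ge\mu_k-C(\Delta_k+\rho_k^2)\quad\text{whenever }\|z-z^k\|\le\rho_k .
\]
\end{lemma}
\begin{proof}
The first inequality holds because $\varphi(y)$ and $\ell(x,y)$ are at most $\M_k(x,y)$. If $\|y-\ox^k\|\le\rho_k$, then \eqref{eq:basic} gives
\begin{equation}\label{eq:near}
\|y-x^k\|\lesssim s_k,\qquad\gamma_k^{-1}\|y-x^k\|^p\lesssim\Delta_k .
\end{equation}

Consider (H1). By \eqref{eq:oracle}, $\varphi(y)\ge\mu_k-\eps_k-\G_k(x^k,y)$, and $\eps_k\le\Delta_k$. It therefore suffices to show that $\G_k(x^k,y)\lesssim\Delta_k+\rho_k^a$ and to apply \eqref{eq:rhoa}. For large $k$, all points below lie in a small ball around $x^k$ on which Fact~\ref{f:holder} applies. If $\rho_k=s_k$, that fact and \eqref{eq:near} give the bound. For the other choice, put $y':=2\ox^k-y$. Since $\G_k(x^k,y')\ge0$,
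\begin{align*}
\G_k(x^k,y)&\le\G_k(x^k,y)+\G_k(x^k,y')\\
&\le2\G_k(x^k,\ox^k)+\big[2f(\ox^k)-f(y)-f(y')\big]+\frac{\|y-x^k\|^p+\|y'-x^k\|^p}{p\gamma_k}.
\end{align*}
The first term is $O(\Delta_k)$ by the gap test and \eqref{eq:basic}. The bracket is $O(\rho_k^a)$ by Fact~\ref{f:holder} at $\ox^k$, as the linear terms cancel. The last term is $O(\Delta_k)$ by \eqref{eq:near}.

Consider (H2), so that $\rho_k=s_k$. We may assume that $z=(y,x,v)$ has $v=\nabla f(x)$ and $y\in\dom g$. By \eqref{eq:desc},
\begin{align*}
\ell(x,y)-\ell(x^k,y)&=\big[f(x)+\langle v,x^k-x\rangle-f(x^k)\big]+\langle v-\nabla f(x^k),y-x^k\rangle\\
&\ge-\frac{L_p}{p}s_k^p-s_k\|y-x^k\|.
\end{align*}
Also, $\ell(x^k,y)\ge\mu_k-\eps_k-\frac1{p\gamma_k}\|y-x^k\|^p$ by \eqref{eq:oracle}. Adding the two inequalities and using \eqref{eq:near} proves the claim.
\end{proof}

Let $I_0:=\{k\mid U_k\le6e_k\}$ be the set of iterations at which the remaining errors dominate. Outside $I_0$, the KL inequality takes the following form.

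\begin{lemma}[KL estimate along the iterates]\label{lem:KL}
Let Assumption~\ref{as:glob} hold and let the radii $\rho_k$ be admissible. There is a desingularizing function $\phi$ such that
\begin{equation}\label{eq:key}
\rho_k\le(\Delta_k+\rho_k^2)\,\phi'(U_k)\qquad\text{for all large }k\notin I_0 .
\end{equation}
If $\Psi$ has KL exponent $\theta\ge1-1/a$ on $Z$, then $\phi$ can be chosen so that $\phi'(U_k)\lesssim U_k^{-\theta}$.
\end{lemma}
\begin{proof}
Let $\phi_0$ be given by Fact~\ref{f:KL}(b), and put $\phi_1(t):=\phi_0(t)+at^{1/a}$ and $\beta_k:=C(\Delta_k+\rho_k^2)$. We prove that $\rho_k\le2\beta_k\phi_1'(U_k/4)$ for large $k\notin I_0$. Both claims then hold with $\phi(t):=8C\phi_1(t/4)$.

If $U_k\le4\beta_k$, then \eqref{eq:rhoa} gives $\beta_k\phi_1'(U_k/4)\ge\beta_k(U_k/4)^{1/a-1}\ge\beta_k^{1/a}\ge\rho_k$.

Suppose that $U_k>4\beta_k$. Let $\widetilde z$ minimize $\Psi+(2\beta_k/\rho_k)\|\cdot-z^k\|$ over the closed ball of radius $\rho_k$ around $z^k$. Comparison with $z^k$ and Lemma~\ref{lem:min} give $\|\widetilde z-z^k\|\le\rho_k/2$ and $\mu_k-\beta_k\le\Psi(\widetilde z)\le\mu_k$. Hence $\dist(0,\partial\Psi(\widetilde z))\le2\beta_k/\rho_k$ by Fact~\ref{f:fermat}, and
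\[
U_k\ge\Psi(\widetilde z)-\fv\ge U_k-3e_k-\beta_k>U_k/4 .
\]
For large $k$, \eqref{eq:KL} therefore applies at $\widetilde z$. Since $\phi_0'$ is non-increasing, it yields $\rho_k\le2\beta_k\phi_0'(U_k/4)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Global convergence]\label{th:global}
Let Assumptions~\ref{as:main} and~\ref{as:glob} hold for a run of Algorithm~\ref{alg}. Suppose that one of the following conditions is met:
\begin{enumerate}
\item $p\le2$ or $q<2$;
\item $\Psi$ has KL exponent $\theta\in[\frac12,1)$ on $Z$, and $\theta<\frac1{q-1}$;
\item \textup{(H1)} holds, the method is HiFBA or uses the gap test, $\varphi$ has KL exponent $\theta\in[\frac12,1)$ on $\Omega$, and $\theta<\frac q{2(q-1)}$.
\end{enumerate}
Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ and $\{\ox^k\}$ converge to the same critical point of $\varphi$. If $b=0$, the limit is a proximal fixed point.
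\end{theorem}
\begin{proof}
By Proposition~\ref{pr:well}, a run of HiFBA is a run with the gap test. By \eqref{eq:basic} and Proposition~\ref{pr:sub}, it suffices to prove that $\sum_ks_k<\infty$. We discard finitely many indices, so that $s_k\le1$ and Lemma~\ref{lem:KL} applies, and split the rest into three groups.

\emph{Indices in $I_0$.} For an integer $N\ge1$ and a nonempty set of integers $J\subseteq[N,2N)$, H\"older's inequality gives
\begin{equation}\label{eq:block}
\sum_{k\in J}s_k\le N^{1-1/p}N^{-b/p}\Big(\sum_{k\in J}\Delta_k\Big)^{1/p}\le\big(N^{q-1}U_{\min J}\big)^{1/p}.
\end{equation}
For $J=I_0\cap[2^i,2^{i+1})$ we have $U_{\min J}\le6e_{2^i}$. Hence $\sum_{k\in I_0}s_k<\infty$ by Lemma~\ref{lem:tail}.

\emph{Indices $k\notin I_0$ with $s_k^2\le\Delta_k$.} Inequality \eqref{eq:key} with $\rho_k=s_k$ and the concavity of $\phi$ give
\[
s_k\le2\Delta_k\phi'(U_k)\le2\big(\phi(U_k)-\phi(U_{k+1})\big).
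\]
The right-hand side is nonnegative for all large $k$ and telescopes.

\emph{Indices $k\notin I_0$ with $s_k^2>\Delta_k$.} Here $s_k^{p-2}<k^{-b}\le1$. If $p\le2$, there are no such indices. If $p>2$ and $q<2$, then $s_k<k^{-b/(p-2)}$ with $b/(p-2)>1$, which is summable. This settles (a).

For (b) and (c), we may assume that $p>2$, so $a=2$. Choose $q'>q$ for which the strict inequality on $\theta$ still holds with $q'$ in place of $q$. Then choose $\nu>1$ with $p-b/\nu\le q'$. The indices with $s_k\le k^{-\nu}$ contribute a finite sum. For the others, $k>s_k^{-1/\nu}$, and so
\begin{equation}\label{eq:effective}
\Delta_k=k^bs_k^p\ge s_k^{\,p-b/\nu}\ge s_k^{q'} .
\end{equation}
In case (b), we use \eqref{eq:key} with $\rho_k=s_k$. It gives $s_k\lesssim s_k^2U_k^{-\theta}$, that is, $U_k^\theta\lesssim s_k$. By \eqref{eq:effective},
\[
s_k\le\Delta_ks_k^{1-q'}\lesssim\Delta_kU_k^{-\theta(q'-1)} .
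\]
In case (c), we use \eqref{eq:key} with $\rho_k=\min\{s_k,\Delta_k^{1/2}\}=\Delta_k^{1/2}$. It gives $U_k^{2\theta}\lesssim\Delta_k$. By \eqref{eq:effective},
\[
s_k\le\Delta_k\Delta_k^{-(q'-1)/q'}\lesssim\Delta_kU_k^{-2\theta(q'-1)/q'} .
\]
In both cases $s_k\lesssim\Delta_kU_k^{-\xi}\le\int_{U_{k+1}}^{U_k}t^{-\xi}\,dt$ for some $\xi\in(0,1)$, and these integrals have a finite sum.
\end{proof}

The next remark compares the case $p\le2$, $b=0$ with the global convergence theorem of \cite{KA}.

\begin{remark}\label{rem:compare}\leavevmode
\begin{enumerate}
\item The $\mathcal C^2$ assumption of \cite{KA} implies the smoothness in (H1). The latter also holds for $f(x)=\frac1p\|Ax-c\|_p^p$, which in general is not $\mathcal C^2$ when $p<2$. We use only the one-sided KL inequality. We need neither the quasi-additivity of $\phi$ nor the bounds $\delta_k$ of \cite{KA} on the distance from $\ox^k$ to the exact solution set.

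\item The error condition in \cite{KA} is $\sum_k\phi'(W_k)^{-1/(p-1)}<\infty$, where $W_k=\sum_{j\ge k}(2\overline\sigma\delta_j^p+3\eps_j)$. By Young's inequality and concavity,
\[
(W_k-W_{k+1})^{1/p}\le\phi(W_k)-\phi(W_{k+1})+\phi'(W_k)^{-1/(p-1)} .
\]
So that condition implies Assumption~\ref{as:main}(c) and $\sum_k\delta_k<\infty$. Our summability condition is the analogue of Rockafellar's criterion \cite{Ro} and cannot be weakened: for $f=g=0$, HiFBA may move by $(p\gamma_k\eps_k)^{1/p}$ in any direction.

\item In \cite{KA}, the KL property is imposed on the envelope and is used through the bound $\dist(0,\partial\varphi_\gamma^p(x^k))\lesssim(r_k+\delta_k)^{p-1}$. Whenever this bound holds, our proof covers that setting too. Indeed, the indices with $s_k\le\delta_k$ contribute a finite sum, as do those in $I_0$. For the others, $\varphi^p_\gamma(x^k)-\fv\ge U_k-4e_k>U_k/4$. The KL inequality then gives $s_k\lesssim\Delta_k\phi'(U_k/4)$, which is summable by concavity.
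\end{enumerate}
\end{remark}

For semialgebraic data, the step-size exponents that guarantee convergence can be described exactly.

\begin{corollary}[Exact step-size rule]\label{cor:tame}
Fix $p>1$ and $b\in[0,p-1)$. The following statements are equivalent:
\begin{enumerate}
\item $b\ge p-2$;
\item under Assumption~\ref{as:main}, every bounded run of Algorithm~\ref{alg} with semialgebraic $f$ and $g$ has finite length and converges to a critical point;
\item under Assumption~\ref{as:main}, every bounded sequence \eqref{eq:exact} with semialgebraic $f$ and $g$ converges.
\end{enumerate}
If $p\le2$ or $b>p-2$, then \textup{(b)} holds for $f$ and $g$ definable in any one o-minimal structure.
\end{corollary}
\begin{proof}
The function $\Phi$ is semialgebraic, or definable, along with $f$ and $g$. By Fact~\ref{f:KL}(a), Assumption~\ref{as:glob} holds in the setting (H2). If $p\le2$ or $b>p-2$, Theorem~\ref{th:global}(a) applies. If $b=p-2$, then $q=2$. A semialgebraic $\Phi$ has a common KL exponent $\theta\in[\frac12,1)$ on the compact set $Z$, on which it is constant, so Theorem~\ref{th:global}(b) applies. Thus (a) implies (b), and (b) clearly implies (c). If $b<p-2$, Theorem~\ref{th:spiral} below, with a rational $\theta$, contradicts (c).
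\end{proof}

The threshold for HiFBA matters only when $f$ is affine on some segment. This parallels the convergence of the dual sequence of the DC algorithm \cite{LHP}.

\begin{proposition}[Convergence of the gradients]\label{pr:dual}
Let $p>2$, and let Assumptions~\ref{as:main} and~\ref{as:glob} hold with \textup{(H1)} for a run of HiFBA. Then $\sum_k\|\nabla f(x^{k+1})-\nabla f(x^k)\|<\infty$. If $f$ is strictly concave, then $\{x^k\}$ converges.
\end{proposition}
\begin{proof}
Let $\rho_k=\min\{s_k,\Delta_k^{1/2}\}$. We have $\sum_{k\in I_0}\rho_k<\infty$ as above, and \eqref{eq:key} gives $\rho_k\le2(\phi(U_k)-\phi(U_{k+1}))$ for large $k\notin I_0$. So $\sum_k\rho_k<\infty$. Put $v^k:=\nabla f(\ox^k)-\nabla f(x^k)$, and let $L>0$ be a Lipschitz constant of $\nabla f$ near $\Omega$. Then $\|v^k\|\lesssim s_k$. Since $p>2$, $f$ is concave \cite[Theorem~12]{KA}. For $y=\ox^k+v^k/L$ and large $k$, we get
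\[
f(\ox^k)+\langle\nabla f(\ox^k),y-\ox^k\rangle-\tfrac L2\|y-\ox^k\|^2\le f(y)\le f(x^k)+\langle\nabla f(x^k),y-x^k\rangle .
\]
This gives $\|v^k\|^2\le2L\G_k(x^k,\ox^k)\lesssim\Delta_k$. Hence $\|v^k\|\lesssim\rho_k$, which proves the first claim. It follows that $\nabla f$ is constant on $\Omega$, and strict concavity makes $\nabla f$ injective.
\end{proof}

We turn to rates. The scalar recursions are handled as in \cite{AB}.

\begin{theorem}[Linear and sublinear convergence]\label{th:rates}
Let Assumptions~\ref{as:main} and~\ref{as:glob} hold with \textup{(H1)}, and let $\varphi$ have KL exponent $\theta\in[1-1/a,1)$ on $\Omega$. If $p\le2$, let $b=0$. If $p>2$, let $b\le p-2$ and use HiFBA or the gap test.
\begin{enumerate}
\item Suppose that $\theta=1-1/a$, and that $e_k$ decays geometrically or $e_k=O(r_k^p)$. Then $\{x^k\}$ and $\{\ox^k\}$ converge R-linearly to a critical point.
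\item Suppose that $\theta>1-1/a$ and $e_k=O(k^{-\kappa})$, where $\kappa:=\frac{a-1}{a\theta-a+1}$. Then $|\varphi(\ox^k)-\fv|=O(k^{-\kappa})$. If $\kappa>q-1$, then $\{x^k\}$ has a limit $\widehat x$ and $\|x^k-\widehat x\|=O(k^{-(\kappa-q+1)/p})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\rho_k=\min\{s_k,\Delta_k^{1/2}\}$. These radii are admissible for $p>2$, and they equal $s_k$ for large $k$ if $p\le2$. Let $t_k:=\min\{\Delta_k^{1/a},1/k\}\le1$. Since $a+b\le p$, we have $s_k^p=k^{-b}\Delta_k\ge t_k^{a+b}\ge t_k^p$. Also $\Delta_k\ge t_k^a\ge t_k^2$. Hence $\rho_k\ge t_k$, and \eqref{eq:key} gives $t_kU_k^\theta\lesssim\Delta_k$ for $k\notin I_0$. With $\theta':=a\theta/(a-1)\ge1$, there is thus $c>0$ such that each large $j\notin I_0$ satisfies
\begin{equation}\label{eq:two}
\Delta_j\ge cU_j^{\theta'}\qquad\text{or}\qquad\Delta_j\ge cU_j^\theta/j .
\end{equation}
Since $\sum_j\Delta_jU_j^{-\theta}<\infty$, the second alternative holds for only $o(k)$ indices $j\in[k/2,k)$.

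If this window meets $I_0$, then $U_k\le6e_{\lceil k/2\rceil}$. Otherwise, for large $k$, the first alternative holds for at least $k/4$ of its indices. If $\theta'=1$, each of them gives $U_{j+1}\le\exp(-c)U_j$. If $\theta'>1$, each gives $U_{j+1}^{1-\theta'}-U_j^{1-\theta'}\ge c(\theta'-1)$, where $\theta'-1=1/\kappa$. Therefore
\[
U_k\lesssim e_{\lceil k/2\rceil}+\exp(-ck/4)\quad\text{if }\theta'=1,\qquad
U_k\lesssim e_{\lceil k/2\rceil}+k^{-\kappa}\quad\text{if }\theta'>1 .
\]
If $e_k=O(r_k^p)$, then $U_j\lesssim\Delta_j$ on $I_0$. These indices then satisfy the first alternative in \eqref{eq:two} with a smaller $c$, and the term $e_{\lceil k/2\rceil}$ can be omitted.

Assertion (a) follows from \eqref{eq:basic}, $s_k\le U_k^{1/p}$, and Proposition~\ref{pr:sub}. For (b), Lemma~\ref{lem:min} at $z=\ox^k$ gives $|\varphi(\ox^k)-\fv|\le U_k+3e_k+2C\Delta_k=O(k^{-\kappa})$. Finally, \eqref{eq:block} gives $\sum_{j\ge k}s_j\lesssim\sum_{i\ge0}(2^ik)^{(q-1-\kappa)/p}$, which yields the last claim.
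\end{proof}

The error rule in the linear convergence theorem of \cite{KA} implies $e_k=O(r_k^p)$. For $p\ge2$, we have $\kappa=1/(2\theta-1)$. Thus the step-sizes $\gamma k^{2-p}$ retain the classical rate for the function values, as well as linear convergence at $\theta=1/2$.

\section{Sharpness of the thresholds}\label{sec:sharp}

For $q\le2$, the conditions \eqref{eq:thresholds} hold for all $\theta<1$. We therefore fix $p>2$, $b\in[0,p-2)$, and $\gamma>0$, so that $q>2$. In both examples $f$ is concave. Hence \eqref{eq:desc} holds with every $L_p>0$, and every $\gamma>0$ is allowed. The subproblems are solved exactly, so the runs are valid for all tolerances.

\subsection{A spiraling orbit of HiFBA}

\begin{theorem}[Nonconvergence of HiFBA]\label{th:spiral}
Let $\frac{q}{2(q-1)}\le\theta<1$. There are a concave $f\in\mathcal C^2(\R^4)$ and a convex function $g$, whose domain is a closed ball on which it is continuous, such that:
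\begin{enumerate}
\item $\varphi=f+g$ has KL exponent $\theta$ at every point of its domain;
\item for every $x^1$ in a nonempty open set, the sequence \eqref{eq:exact} is uniquely determined and bounded, and it does not converge.
\end{enumerate}
If $\theta$ is rational, $f$ and $g$ are semialgebraic. If $1/(1-\theta)$ is an even integer, they are polynomials on the ball.
\end{theorem}

We identify $\R^4$ with $\mathbb C^2$, write $x=(u,w)$, and denote complex conjugation by $^*$. Inner products are real. The minimizers of $\varphi$ will be the points with $u=0$, and the Hessian of $f$ will force $w$ to rotate while $u$ shrinks. With $m:=1/(1-\theta)$, the assumption on $\theta$ reads
\begin{equation}\label{eq:m}
(m-2)(q-2)\ge2 .
\end{equation}
In particular, $m>2$. Inequality \eqref{eq:m} is what keeps the regularizer too weak to stop the rotation.

\subsubsection{The functions}

Let $\zeta_0:=i/8$ and $B:=\{x\mid\|x\|\le1/5\}$. For constants $K,A,\lambda>0$, to be chosen in this order, define
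\begin{align*}
h(u,w)&:=\tfrac12|u|^2(1+|w|^2)+\tfrac18\re(w^*u^2),&
\psi(u,w)&:=|u|^m+A|u|^{m-2}|wu^*-\zeta_0u|^2,\\
f(x)&:=-h(x)-K\max\{\|x\|^2-\tfrac1{25},0\}^3,&
g&:=h+\lambda\psi+\iota_B .
\end{align*}
Thus $f=-h$ on $B$ and $\varphi=\lambda\psi+\iota_B$.

\begin{lemma}[Convexity and KL exponent]\label{lem:data}
For large $K$, the function $f$ is concave and $\mathcal C^2$. For each $A$ and all small $\lambda$, the function $g$ is convex. Moreover, $\varphi$ has KL exponent $\theta$ on $B$.
\end{lemma}
\begin{proof}
The second derivative of $h$ at $(u,w)$ in the direction $(\dot u,\dot w)$ is
\begin{equation}\label{eq:hess}
|\dot u|^2(1+|w|^2)+|u|^2|\dot w|^2+4\langle u,\dot u\rangle\langle w,\dot w\rangle+\tfrac14\re(w^*\dot u^2)+\tfrac12\re(\dot w^*u\dot u).
\end{equation}
For $|w|\le1/4$, it is at least
\begin{equation}\label{eq:hesslow}
\tfrac{15}{16}|\dot u|^2+|u|^2|\dot w|^2-\tfrac32|\dot u||u||\dot w|\ \ge\ \tfrac3{16}\big(|\dot u|^2+|u|^2|\dot w|^2\big).
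\end{equation}
So $h$ is convex on $\{\|x\|\le1/4\}$. The function $\max\{\|x\|^2-\frac1{25},0\}^3$ is convex and $\mathcal C^2$. For $\|x\|\ge1/4$, its Hessian is at least $6(\|x\|^2-\frac1{25})^2I\succeq c_1\|x\|^2I$, while $\|\nabla^2h(x)\|\le c_2\|x\|^2$, with absolute constants $c_1,c_2>0$. Hence $f$ is concave for $K\ge c_2/c_1$.

The function $\psi$ is a polynomial in the real coordinates of $w$. Its coefficients are smooth in $u\ne0$ and positively homogeneous of degree $m>2$. So $\psi$ is $\mathcal C^2$, and on $B$ its Hessian blocks $uu$, $uw$, and $ww$ are $O(|u|^{m-2})$, $O(|u|^{m-1})$, and $O(|u|^m)$. Its second derivative is therefore $O(|\dot u|^2+|u|^2|\dot w|^2)$ on $B$. By \eqref{eq:hesslow}, $g$ is convex for small $\lambda$.

Every $\xi\in\partial\varphi(x)$ has the form $\lambda\nabla\psi(x)+sx$ with $s\ge0$. Euler's identity gives $|u|\,\|\xi\|\ge\langle\xi,(u,0)\rangle\ge m\varphi(x)$. Since $\lambda|u|^m\le\varphi(x)$, we obtain $\|\xi\|\ge m\lambda^{1/m}\varphi(x)^\theta$. This is the KL inequality at the zeros of $\varphi$, and it shows that no other point is critical.
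\end{proof}

From now on $g$ is convex, so each subproblem in \eqref{eq:exact} is strictly convex and has exactly one solution.

\subsubsection{The reduced vector field}

For $\chi=(t,\omega,\zeta)\in\R\times\R\times\mathbb C$, put $X(\chi):=(\exp(t+i\omega),\exp(2i\omega)\zeta)$. Then
\[
\psi(X(\chi))=\exp(mt)P(\zeta),\qquad P(\zeta):=1+A|\zeta-\zeta_0|^2 .
\]
The differential of $X$ at $(0,0,\zeta)$ is the invertible map $J(\zeta):(\dot t,\dot\omega,\dot\zeta)\mapsto(\dot t+i\dot\omega,\,2i\zeta\dot\omega+\dot\zeta)$. For $|\zeta-\zeta_0|\le1/32$, define
\begin{gather*}
Q(\zeta):=J(\zeta)^\top\nabla^2h(1,\zeta)J(\zeta),\qquad
N(\zeta):=J(\zeta)^\top\nabla\psi(1,\zeta)=\big(mP(\zeta),\,0,\,2A(\zeta-\zeta_0)\big),\\
V(\zeta):=-Q(\zeta)^{-1}N(\zeta).
\end{gather*}
The matrix $Q(\zeta)$ is positive definite by \eqref{eq:hesslow}. There is thus an absolute constant $\Lambda\ge1$ such that, on this disc,
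\[
\Lambda^{-1}I\preceq Q(\zeta)\preceq\Lambda I,\qquad\|Q(\zeta)-Q(\zeta_0)\|\le\Lambda|\zeta-\zeta_0| .
\]
Insert $(u,w)=(1,\zeta)$ and $(\dot u,\dot w)=(\dot t+i\dot\omega,2i\zeta\dot\omega)$ into \eqref{eq:hess}. Only the last two terms contain $\dot t\dot\omega$, with coefficients $\frac12\im\zeta$ and $-\im\zeta$. So the $(t,\omega)$ entry of $Q(\zeta)$ is $-\frac14\im\zeta$. With $E_\omega:=(0,1,0)$, the linear form $\mathcal L(\chi):=\langle Q(\zeta_0)E_\omega,\chi\rangle$ is therefore
\begin{equation}\label{eq:L}
\mathcal L(t,\omega,\zeta)=-\frac t{32}+c_\omega\omega+\langle c_\zeta,\zeta\rangle,\qquad c_\omega>0,\quad c_\zeta\in\mathbb C .
\end{equation}

Put $R:=3m\Lambda^2$ and $\delta:=R/A$. We fix $A$ so large that
\[
\delta\le\frac1{32},\qquad A\delta^2\le1,\qquad\Lambda^2(2m+2R)\delta\le\frac1{128\Lambda}.
\]

\begin{lemma}[Properties of the reduced field]\label{lem:field}
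Let $|\zeta-\zeta_0|\le\delta$. Then $1\le P(\zeta)\le2$, and:
\begin{enumerate}
\item $\langle N(\zeta),V(\zeta)\rangle/P(\zeta)\le-2m/\Lambda$;
\item $\langle V(\zeta),(0,0,\zeta-\zeta_0)\rangle\le-\delta$ if $|\zeta-\zeta_0|\ge\delta/2$;
\item $|\mathcal L(V(\zeta))|\le1/(128\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on $P$ follows from $A\delta^2\le1$, and it gives $mP\le\|N\|\le2m+2R$. Hence $\langle N,V\rangle\le-\|N\|^2/\Lambda\le-m^2P^2/\Lambda$, which proves (a).

For (b), put $E:=(0,0,\zeta-\zeta_0)$. Then $N=(mP,0,0)+2AE$ and $2A\|E\|\ge R$, so
\[
\langle V,E\rangle\le-\frac{2A}{\Lambda}\|E\|^2+2m\Lambda\|E\|\le-m\Lambda\|E\|\le-\delta .
\]

For (c), observe that $\langle Q(\zeta)E_\omega,V\rangle=-\langle E_\omega,N\rangle=0$. Therefore
\[
|\mathcal L(V)|=|\langle(Q(\zeta_0)-Q(\zeta))E_\omega,V\rangle|\le\Lambda\delta\cdot\Lambda(2m+2R)\le\frac1{128\Lambda}.\qedhere
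\]
\end{proof}

\subsubsection{The discrete orbit}

Put $c:=(m-2)/(2\Lambda)$. Only $\lambda$ remains to be chosen. Until the end of this subsection, $o(1)$ denotes a quantity that tends to zero as $\lambda\downarrow0$, uniformly in $k$ and in the iterate.

\begin{lemma}[One step of HiFBA]\label{lem:step}
Let $x^k=X(\chi_k)$, where $\chi_k=(t_k,\omega_k,\zeta_k)$ satisfies
\[
\exp(t_k)\le\frac1{16},\qquad|\zeta_k-\zeta_0|\le\delta,\qquad\tau_k:=\lambda\exp((m-2)t_k)\le\frac1{ck}.
\]
For small $\lambda$, the point \eqref{eq:exact} is $x^{k+1}=X(\chi_{k+1})$ with $\chi_{k+1}=\chi_k+\tau_k\big(V(\zeta_k)+o(1)\big)$.
\end{lemma}
\begin{proof}
We drop the index $k$ from $t,\omega,\zeta,\tau$. Let $z:=(1,\zeta)$ and $S(u,w):=(\exp(t+i\omega)u,\exp(2i\omega)w)$. This linear map satisfies
\[
x^k=Sz,\qquad\|S\|\le1,\qquad h\circ S=\exp(2t)h,\qquad\psi\circ S=\exp(mt)\psi .
\]
We have $x^{k+1}=S(z+\tau\widehat d)$, where $\widehat d$ minimizes the convex function
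\[
F(d):=\frac{\M_k(x^k,S(z+\tau d))-\varphi(x^k)}{\exp(2t)\,\tau^2}.
\]
Note that $\|x^k\|^2\le(1/16)^2+(5/32)^2<1/25$ and $\tau\le\lambda$. So, for $d$ in a fixed bounded set and small $\lambda$, the point $S(z+\tau d)$ lies in $B$, and
\[
F(d)=\frac{\psi(z+\tau d)-\psi(z)}{\tau}+\frac{h(z+\tau d)-h(z)-\tau\langle\nabla h(z),d\rangle}{\tau^2}+\frac{k^b\tau^{p-2}}{p\gamma\exp(2t)}\|Sd\|^p .
\]
By $k\le1/(c\tau)$, $t<0$, and \eqref{eq:m},
\[
\frac{k^b\tau^{p-2}}{\exp(2t)}\le\frac{c^{-b}\tau^{q-2}}{\exp(2t)}=c^{-b}\lambda^{q-2}\exp\big([(m-2)(q-2)-2]\,t\big)\le c^{-b}\lambda^{q-2}=o(1).
\]
Since $z$ ranges over a compact set, Taylor's formula gives, uniformly for bounded $d$,
\[
F(d)=\langle\nabla\psi(z),d\rangle+\tfrac12\langle\nabla^2h(z)d,d\rangle+o(1).
\]
The quadratic on the right is $\frac3{16}$-strongly convex by \eqref{eq:hesslow}. Its minimizer is $J(\zeta)V(\zeta)$, which is bounded uniformly in $\zeta$. Fix any radius $\varrho>0$. For small $\lambda$, the values of $F$ on the sphere of radius $\varrho$ around this point exceed its value at the center. By convexity, $\widehat d$ lies inside the sphere. Thus $\widehat d=J(\zeta)V(\zeta)+o(1)$.

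Write $\widehat d=(d_u,d_w)$, and set $t'+i\omega':=\log(1+\tau d_u)$ and $\zeta':=\exp(-2i\omega')(\zeta+\tau d_w)$. Then $z+\tau\widehat d=X(t',\omega',\zeta')$ and $(t',\omega',\zeta'-\zeta)=\tau J(\zeta)^{-1}\widehat d+O(\tau^2)$. The claim follows from $SX(t',\omega',\zeta')=X(t+t',\omega+\omega',\zeta')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spiral}]
Lemma~\ref{lem:data} gives (a), and the last two claims are clear from the formulas. For (b), take $x^1$ in the nonempty open set
\[
\{(u,w)\mid u\ne0,\ \ |wu^*/u-\zeta_0|<\delta,\ \ \psi(u,w)<16^{-m}\}.
\]
We show by induction that, if $\lambda$ is small enough, then $x^k=X(\chi_k)$ with
\begin{equation}\label{eq:ind}
|\zeta_k-\zeta_0|\le\delta,\qquad\psi(x^k)<16^{-m},\qquad T_k:=\lambda\psi(x^k)^{(m-2)/m}\le\frac1{ck}.
\end{equation}
The bound on $\lambda$ will not depend on $k$ or $x^1$. For $k=1$, it suffices that $\lambda\le1/c$.

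Assume \eqref{eq:ind} for some $k$. Since $1\le P(\zeta_k)\le2$, we have $\exp(t_k)<1/16$ and $\tau_k\le T_k\le2\tau_k$, so Lemma~\ref{lem:step} applies. If $|\zeta_k-\zeta_0|<\delta/2$, then $|\zeta_{k+1}-\zeta_0|\le\delta$, because the step is $O(\lambda)$. Otherwise, Lemma~\ref{lem:field}(b) gives
\[
|\zeta_{k+1}-\zeta_0|^2\le|\zeta_k-\zeta_0|^2+2\tau_k(-\delta+o(1))\le\delta^2 .
\]
The function $\log\psi(X(\chi))=mt+\log P(\zeta)$ has gradient $N(\zeta)/P(\zeta)$ and a bounded Hessian. By Lemma~\ref{lem:field}(a),
\begin{equation}\label{eq:decay}
\log\psi(x^{k+1})-\log\psi(x^k)\le\tau_k\Big(-\frac{2m}\Lambda+o(1)\Big)\le-\frac m\Lambda\tau_k .
\end{equation}
So $\psi(x^{k+1})<16^{-m}$ and $\log T_{k+1}\le\log T_k-(m-2)\tau_k/\Lambda\le\log T_k-cT_k$. It follows that
\[
\frac1{T_{k+1}}\ge\frac{\exp(cT_k)}{T_k}\ge\frac1{T_k}+c\ge c(k+1),
\]
which completes the induction.

By \eqref{eq:ind}, $\tau_k\to0$ and $t_k\to-\infty$. Summing \eqref{eq:decay} and using $\log\psi(x^1)<0$ and $\log\psi(x^k)\ge mt_k$, we get $\sum_{j<k}\tau_j\le\Lambda|t_k|$. For small $\lambda$, Lemmas~\ref{lem:field}(c) and~\ref{lem:step} give $|\mathcal L(\chi_{j+1})-\mathcal L(\chi_j)|\le\tau_j/(64\Lambda)$ for all $j$. Hence $\mathcal L(\chi_k)\le\mathcal L(\chi_1)+|t_k|/64$. Since $\{\zeta_k\}$ is bounded, \eqref{eq:L} yields
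\[
c_\omega\omega_k\le-\frac{|t_k|}{64}+O(1)\longrightarrow-\infty .
\]
On the other hand, $\omega_{k+1}-\omega_k=O(\tau_k)\to0$. So every point of the unit circle is a cluster point of $\exp(2i\omega_k)$. The second component $\exp(2i\omega_k)\zeta_k$ of $x^k$ thus has a cluster point within $1/32$ of $i/8$ and another within $1/32$ of $-i/8$. The sequence $\{x^k\}\subseteq B$ does not converge.
\end{proof}

\begin{remark}
For cubic regularization with a constant step-size, the threshold is $\theta=3/4$. At this value, $f$ and $g$ are polynomials of degrees four and six on $B$. More generally, let $b=0$ and let $p$ and $\theta$ be rational. The envelope is then continuous and semialgebraic. With geometrically decaying tolerances, the example meets every hypothesis of the global convergence theorem of \cite{KA} except $p\le2$.
\end{remark}

\subsection{Boosted HiFBA with the residual test}

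The residual test accepts steps that gain far less than a step of HiFBA. This lowers the threshold, even for a convex objective and a strongly concave $f$.

\begin{theorem}[Nonconvergence of Boosted HiFBA]\label{th:boost}
Let $\max\{\frac12,\frac1{q-1}\}\le\theta<1$, $m:=1/(1-\theta)$, and $\sigma\in(0,\frac1{p\gamma})$. For $x=(u,w)\in\R^2$, let
\[
f(x)=-\tfrac12\|x\|^2,\qquad g(x)=\tfrac12\|x\|^2+\tfrac1m|u|^m .
\]
Then $\varphi$ has KL exponent $\theta$ everywhere. Algorithm~\ref{alg} with the residual test, the map \eqref{eq:S}, and $D=\sqrt2$ has a bounded run that does not converge.
\end{theorem}
\begin{proof}
We have $\varphi(x)=|u|^m/m$ and $\|\nabla\varphi\|=(m\varphi)^\theta$. For $u>0$, the minimizer of $\M_k((u,w),\cdot)$ is $(u-r,w)$, where $r\in(0,u)$ is the unique root of
\begin{equation}\label{eq:root}
(u-r)^{m-1}=r+\gamma^{-1}k^br^{p-1}.
\end{equation}
This root is increasing in $u$ and non-increasing in $k$. The envelope $E_k(u):=\varphi^p_{\gamma_k}(u,w)$ does not depend on $w$. It is positive and continuous in $u>0$, and non-decreasing in $k$.

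Let $u_1=1$. Given $u_k>0$, let $r_k$ be the root of \eqref{eq:root}, and put $\mu_k=E_k(u_k)$. Then
\[
E_{k+1}(u_k-r_k)\le\tfrac1m(u_k-r_k)^m<\mu_k-\sigma k^br_k^p<\mu_k\le E_{k+1}(u_k).
\]
By continuity, we can choose $u_{k+1}\in(u_k-r_k,u_k)$ such that
\begin{equation}\label{eq:equality}
\mu_{k+1}=\mu_k-\sigma k^br_k^p .
\end{equation}
The sequence $\{r_k\}$ is non-increasing.

We claim that $\sum_kr_k=\infty$. Otherwise, monotonicity gives $kr_k\to0$. By \eqref{eq:root}, $\mu_k\ge(u_k-r_k)^m/m\ge r_k^{1/\theta}/m$. Since $p-1/\theta\ge b+1$, we obtain, for large $k$,
\[
0<1-\frac{\mu_{k+1}}{\mu_k}\le m\sigma k^br_k^{\,p-1/\theta}\le m\sigma(kr_k)^br_k .
\]
These terms are summable and all $\mu_k$ are positive, so $\inf_k\mu_k>0$. However, the right-hand side of \eqref{eq:root} equals $r_k+\gamma^{-1}(kr_k)^br_k^{q-1}$ and tends to zero. Thus $u_k\to0$ and $\mu_k\le u_k^m/m\to0$, a contradiction.

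Now let $w_1=0$ and $w_{k+1}=w_k\pm r_k$. Take the plus sign until $w_k>1$, then the minus sign until $w_k<0$, and so on. Each phase ends because $\sum_kr_k=\infty$. Hence $x^k:=(u_k,w_k)$ is bounded and does not converge. The direction $d^k:=x^{k+1}-x^k$ satisfies $\|d^k\|\le\sqrt2\,r_k$. By \eqref{eq:equality}, the first trial point $\mathcal S_k(1,d^k)=x^{k+1}$ passes \eqref{eq:test}.
\end{proof}

For $q\ge3$, one may take $\theta=1/2$, and then both $f$ and $g$ are quadratic.

\section{Conclusion}\label{sec:concl}

For a locally Lipschitz $\nabla f$ and KL exponents in $[1/2,1)$, the conditions \eqref{eq:thresholds} describe exactly when HiFBA and Boosted HiFBA are guaranteed to converge. They depend on the order and the step-size exponent only through $q=p-b$. With a constant step-size, $p=2$ is the largest order for which all semialgebraic problems are covered. For larger orders, $k^{2-p}$ is the slowest power decay with this property. We have not determined whether HiFBA can fail in dimension two or three, what the exact thresholds are for $q>2$ when $\nabla f$ is not locally Lipschitz, or whether the rate for the iterates in Theorem~\ref{th:rates}(b) is optimal.

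\appendix
\section{Auxiliary results}

The following estimate is a dyadic form of a classical inequality of Hardy type.

\begin{lemma}[Tails of the tolerances]\label{lem:tail}
Under Assumption~\ref{as:main}, $\sum_{i\ge0}\big(2^{i(q-1)}e_{2^i}\big)^{1/p}<\infty$. In particular, $e_1<\infty$.
\end{lemma}
\begin{proof}
Monotonicity gives $e_{2^i}\le\sum_{j\ge i}2^j\eps_{2^j}$. Using the subadditivity of $t\mapsto t^{1/p}$, exchanging the sums, and using $q>1$, we get
\[
\sum_{i\ge0}\big(2^{i(q-1)}e_{2^i}\big)^{1/p}\le\sum_{j\ge0}(2^j\eps_{2^j})^{1/p}\sum_{i=0}^j2^{i(q-1)/p}\le C\sum_{j\ge0}2^j(\gamma_{2^j}\eps_{2^j})^{1/p}
\]
for some $C>0$. The last series converges by Cauchy's condensation test.
\end{proof}

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{pr:sub}]
Since $\{x^k\}$ is bounded, $f$ is $\mathcal C^1$, and $k^bs_k^p=\Delta_k\to0$, we have
\begin{equation}\label{eq:gapzero}
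\G_k(x^k,y^k)\to0\qquad\text{whenever }\|y^k-x^k\|\lesssim s_k .
\end{equation}
In particular, $\varphi(\ox^k)=\mu_k-\G_k(x^k,\ox^k)\to\fv$. Let $\widehat x\in\Omega$. Lower semicontinuity gives $\varphi(\widehat x)\le\fv$, so $\widehat x\in\dom g$. If $b>0$, the continuity of $g$ on its domain gives $\varphi(\widehat x)=\fv$. If $b=0$, we pass to the limit in $\mu_k\le\M_1(x^k,y)+\eps_k$ along a subsequence and find that $\fv\le\M_1(\widehat x,y)$ for all $y$. As $\M_1(\widehat x,\widehat x)=\varphi(\widehat x)\le\fv$, it follows that $\varphi(\widehat x)=\fv$ and that $\widehat x$ is a proximal fixed point.

It remains to find a critical cluster point. Put $\xi_k:=\Delta_k/s_k=k^bs_k^{p-1}$, and let $y^k$ minimize the coercive lsc function $\M_k(x^k,\cdot)+\xi_k\|\cdot-\ox^k\|$. Comparison with $\ox^k$ and \eqref{eq:oracle} give
\[
\|y^k-\ox^k\|\le\eps_k/\xi_k\le s_k,\qquad\mu_k-\eps_k\le\M_k(x^k,y^k)\le\mu_k .
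\]
So $\varphi(y^k)\to\fv$ by \eqref{eq:gapzero}. Since $\G_k(x^k,\cdot)$ is $\mathcal C^1$, Fact~\ref{f:fermat} yields
\[
\dist(0,\partial\varphi(y^k))\le\|\nabla f(y^k)-\nabla f(x^k)\|+\gamma^{-1}k^b\|y^k-x^k\|^{p-1}+\xi_k .
\]
The first term tends to zero, and the second is $O(\xi_k)$. Moreover,
\[
\sum_kk^{-b/(p-1)}\xi_k^{p/(p-1)}=\sum_k\Delta_k<\infty ,
\]
and $b<p-1$, so $\liminf_k\xi_k=0$. Along a suitable subsequence, $y^k$ tends to some $\widehat x\in\Omega$, $\varphi(y^k)\to\varphi(\widehat x)$, and $\dist(0,\partial\varphi(y^k))\to0$. The closedness of the limiting subdifferential gives $0\in\partial\varphi(\widehat x)$.
\end{proof}

\end{document}
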